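# Representation Complexity Across Layers: Trading Width for Depth and Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

How much functional diversity does a deep network need before gradient feedback can reveal its target? For one hidden layer, Singh, De Llanza and Buckley place the effective width needed to discover a $k$-sparse parity in $D$ dimensions, at tolerance $\tau$, at $\widetilde\Theta(D^{k-1}\tau^2)$. They leave deep networks open. We determine this quantity, up to constant factors, for norm-bounded $\tanh$ networks with any fixed number $L$ of hidden layers. It is

$$\max\Big\{(D^{k-1}\tau^2)^{1/L},\ D^{m}\tau^{2/\rho}\Big\},\qquad m=\Big\lceil\frac{k-1}{L}\Big\rceil,\quad \rho=k-1-(m-1)L.$$

At constant tolerance, depth therefore lowers the requirement from $D^{k-1}$ to $D^{\lceil (k-1)/L\rceil}$. The saving comes from exact copies of neurons, which add nothing to the forward representation but let backpropagation form new products of gates. It ends at depth $k-1$, at the value $D\tau^{2/(k-1)}$. Up to a logarithm, this value also bounds the total effective width of networks with arbitrary depth and unbounded incoming weights. The main lower bound rests on an inequality for the Walsh coefficients of products of low-dimensional function spaces.

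## 1 Introduction

A sparse parity is easy to represent and hard to find. Singh, De Llanza and Buckley [1] express this through *effective width*, the dimension of the smallest linear space that approximates all hidden activities. In a shallow network, small effective width forces the gradient queries close to a small space, and most parities then produce no detectable feedback. Copying a neuron does not help, because the copy asks the same queries.

They list the extension to deep networks as an open direction. The difficulty is that a deep gradient multiplies activation derivatives, or *gates*, along paths. Two copies of a neuron may lie on different paths and so ask different queries. We show how much this is worth, with matching upper and lower bounds.

### 1.1 Modelling Approach

Let $\sigma=\tanh$ and let $x$ be uniform on $\{\pm1\}^D$. A network with $L$ hidden layers, of any sizes, computes

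$$z^0=x,\qquad h^\ell_p=w^\ell_p\cdot z^{\ell-1}+b^\ell_p,\qquad z^\ell_p=\sigma(h^\ell_p),\qquad f=a\cdot z^L .$$

Its gates are $t^\ell_p=\sigma'(h^\ell_p)$. The target is $\chi_S=\prod_{i\in S}x_i$ with $|S|=k\ge2$, and $D\ge2k$.

We use the oracle of [1], extended to all layers. For each parameter $\theta_j$ it returns $\langle\partial_{\theta_j}f,\chi_S\rangle$ up to an adversarial error $\tau\le1$. The initialisation does not depend on $S$. The learner is *zero-respecting*: its parameters do not move as long as all feedback has been zero. It is *successful* if it outputs $S$ for every target and every valid oracle.

We call an initialisation *admissible* if it satisfies two assumptions.

**Assumption 1 (Outgoing weights).** For all $p$, $|a_p|\le1$, and $\sum_q|w^\ell_{q,p}|\le1$ for $\ell\ge2$.

**Assumption 2 (Incoming weights).** For a fixed $K\ge k+1$ and all $p$, $\|w^1_p\|_2\le K$, and $\|w^\ell_p\|_1\le K$ for $\ell\ge2$.

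Assumption 1 bounds every query by $1$, so that precision cannot be bought by amplifying gradients. Biases are unrestricted. Unless stated otherwise, constants $c,C>0$ depend only on $k,L,K$.

### 1.2 Summary of Results

**The depth–width–precision frontier.** Let $R_{\rm critical}$ be the least per-layer effective width (Definition 1) of an admissible initialisation from which some learner succeeds. With $m$ and $\rho$ as in the abstract, Theorem 6 gives

$$\boxed{R_{\rm critical}=\Theta(\Lambda_L),\qquad \Lambda_L=\max\big\{(D^{k-1}\tau^2)^{1/L},\ D^m\tau^{2/\rho}\big\}.}$$

For $L=1$ this is the frontier of [1]. For $k=4$ the complete picture is:

| Hidden layers | Critical effective width | At constant $\tau$ |
|---|---|---|
| $1$ | $D^3\tau^2$ | $D^3$ |
| $2$ | $\max\{D^{3/2}\tau,\ D^2\tau^2\}$ | $D^2$ |
| $3$ or more | $D\tau^{2/3}$ | $D$ |

**Redundant neurons are a resource.** With $k-1$ hidden layers, $O(D)$ distinct activities per layer identify every $k$-parity in one round at constant tolerance. For $k\ge3$ the copies are essential. An admissible network with only $O(D)$ neurons per layer has $O(D^2)$ parameters, so by Bessel's inequality it detects only $O(D^2)$ targets.

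**A floor at every depth.** For all $L\ge k-1$ we have $\Lambda_L=D\tau^{2/(k-1)}$. Theorem 7 shows that the sum of the layers' effective widths cannot fall more than a factor $O(\log(2L/\tau))$ below this value, even if $L$ grows with $D$ and Assumption 2 is dropped.

### 1.3 Statistical Interpretation

Under the identification $\tau^2\asymp1/N$ used in [1], where $N$ counts fresh samples, the part of the frontier with $R\le D$ reads

$$\boxed{N\,R^{\min\{L,\,k-1\}}\asymp D^{k-1}.}$$

For $k=3$, the case of their experiments, a second hidden layer changes $NR\asymp D^2$ into $NR^2\asymp D^2$, and further layers leave it there. This is an interpretation of the oracle bounds, not a theorem about SGD.

### 1.4 Related Work

**Effective width and parities.** The closest work is [1]. We take from it the oracle model, the use of Kolmogorov widths in variation space, and the idea of differentiating a forward approximation while treating small neurons separately. Our construction extends its pooled neurons, which build on the Fourier gap of Barak et al. [2]. Edelman et al. [3] trade raw width against samples through sparse initialisation. Their lower bound, like the classical statistical-query argument [4], holds for any architecture, but it counts parameters and so says nothing about the number of distinct activities.

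**Paths and copies.** Expanding a network into products of gates along paths is standard; see Lakshminarayanan and Singh [5]. Duplicating a unit without changing the function was studied by Fukumizu and Amari [6], and cancelling pairs of units are used in lazy training [7]. Blumenfeld, Gilboa and Soudry [8] train networks from identical features, and note that copies can receive different gradients when their outgoing weights differ. Our results quantify this effect for target discovery.

**Products of stored functions.** De Wolf [9] computes $r$-sparse parities with $p$ bit probes by storing all parities of size at most $\lceil r/p\rceil$, and proves a space lower bound of order $D^{r/p}$. Our construction uses the same splitting, with layers in place of probes. In our setting the ceiling is also necessary. The proof combines leverage scores with spaces of partial derivatives, in the spirit of Nisan and Wigderson [10].

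## 2 Main Results

The transfer in [1] differentiates activities with respect to their input, so it treats them as functions on a solid domain. We do the same in each layer, using the convex hull of the inputs that the layer receives.

**Definition 1 (Layerwise effective width).** Let $\mathcal X_{\ell-1}$ be the convex hull of $\{z^{\ell-1}(x):x\in\{\pm1\}^D\}$. Let $\mathcal W_\ell$ be the set of pairs $(w,b)$ that Assumption 2 allows in layer $\ell$. The variation space $\mathcal B_\ell$ consists of the functions

$$\zeta\mapsto\int_{\mathcal W_\ell}\sigma(w\cdot\zeta+b)\,d\mu(w,b),\qquad \zeta\in\mathcal X_{\ell-1},$$

normed by the infimum of $|\mu|_{TV}$ over representing measures. Let $\mathcal Z_\ell\subset\mathcal B_\ell$ be the neurons of layer $\ell$, and set

$$R_\ell(\delta)=\min\Big\{n:\ \inf_{\dim V\le n}\ \max_{z\in\mathcal Z_\ell}\operatorname{dist}_{\mathcal B_\ell}(z,V)\le\delta\Big\},\qquad R(\delta)=\max_\ell R_\ell(\delta).$$

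Two neurons that agree on the cube have pre-activations that agree on $\mathcal X_{\ell-1}$. Hence $R_\ell(\delta)$ is at most the number of distinct activities in layer $\ell$.

### 2.1 A Layerwise Width Transfer

We need the transfer to preserve smoothness as well as dimension. For a function $g$ on the cube, let $\Delta_ig(x)=g(x^{\oplus i})-g(x)$, where $x^{\oplus i}$ is $x$ with coordinate $i$ flipped. Put $\Delta_A=\prod_{i\in A}\Delta_i$ and

$$\|g\|_\Delta=\max_x\Big(\sum_{|A|\le k}\Delta_Ag(x)^2\Big)^{1/2}.$$

The term $A=\emptyset$ gives $\|g\|_\infty\le\|g\|_\Delta$. Let $\mathcal F_\ell$ consist of the constant $1$ and the activities and gates of layer $\ell$, viewed as functions of $x$.

**Proposition 2 (Layerwise transfer).** *Suppose the network is admissible, $0<\delta\le1$ and $R_\ell(\delta)\le R$. There is a random space $E_\ell$ of functions on the cube, of dimension at most $2R+1$ and containing the constants, with the following property. For each $g\in\mathcal F_\ell$, with probability at least $1-1/(2L)$, some $\tilde g\in E_\ell$ satisfies*

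$$\|g-\tilde g\|_{L_2}\le C\sqrt\delta,\qquad \|\tilde g\|_\Delta\le C.$$

Products of an input coordinate with one function from each $E_\ell$ span $O(DR^L)$ dimensions. Counting these dimensions gives only the first term of $\Lambda_L$, which tends to $1$ as $L$ grows. The next inequality gives both terms.

**Proposition 3 (Walsh coefficients of products).** *Let $E_0,\dots,E_J$ be spaces of functions on the cube with $\dim E_j\le n_j$. Then*

$$\sum_{|S|=k}\ \sup_{f_j\in E_j,\ \|f_j\|_\Delta\le1}\langle f_0\cdots f_J,\chi_S\rangle^2\ \le\ C_{k,J}\max_{r_0+\dots+r_J=k}\ \prod_{j=0}^J\min\{n_j,D^{r_j}\},$$

*where the $r_j$ are nonnegative integers.*

The factors must divide the coordinates of $S$ among themselves. A factor that receives $r_j$ coordinates can make use of at most $D^{r_j}$ of its dimensions.

### 2.2 Critical Initial Effective Width

Call $S$ *visible* if $|\langle\partial_{\theta_j}f,\chi_S\rangle|>\tau$ for some parameter at initialisation. Write $r=k-1$ and define

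$$\Phi_L(n)=\max_{r_1+\dots+r_L=r}\ \prod_{\ell=1}^L\min\{n,D^{r_\ell}\}.$$

The map $j\mapsto\log\min\{n,D^j\}$ is concave, so an even split is optimal: $\rho$ layers receive $m$ coordinates and the others receive $m-1$. Therefore

$$\Phi_L(n)=\min\{n^L,\ n^\rho D^{r-m\rho},\ D^r\}.\tag{1}$$

**Theorem 4 (Visible targets).** *For an admissible initialisation and $0\le\delta\le c\tau^2$, at most $CD\,\Phi_L(R(\delta))/\tau^2$ targets are visible.*

**Theorem 5 (One-round upper bound).** *For every integer $n\ge1$ there is an admissible network with at most $kn$ distinct activities in each layer and $O(\Phi_L(n))$ neurons in total, whose first-layer feedback identifies every $k$-sparse parity in one round whenever $\tau^2\le c\,\Phi_L(n)/D^{k-1}$.*

The network is a sum of trees of constant size. Each tree has a central path whose gates depend on chosen pools of inputs. Every neuron on this path but the last has a twin that cancels its forward signal. The pools chosen in different layers thus multiply in the backward pass without ever meeting in an activity.

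**Theorem 6 (Depth–width–precision frontier).** *There are $\tau_0,c>0$ such that, for $D^{-(k-1)/2}\le\tau\le\tau_0$ and every resolution $0\le\delta\le c\tau^2$,*

$$R_{\rm critical}=\Theta_{k,L,K}(\Lambda_L).$$

*The same holds with effective width replaced by the largest number of distinct activities in a layer.*

### 2.3 Weaker Notions of Width

The floor needs neither smoothness nor the variation norm.

**Theorem 7 (Floor at arbitrary depth).** *Let $L$ be arbitrary and assume only Assumption 1. Let $n_\ell$ be the effective width of $\{z^\ell_p\}_p$ in $L_\infty(\{\pm1\}^D)$ at resolution $\tau/(24L)$. If some learner succeeds, then*

$$2+\log_2\!\Big(\frac{120L}{\tau}\Big)\sum_{\ell=1}^Ln_\ell\ \ge\ c_k\,D\,\tau^{2/(k-1)},$$

*where $c_k>0$ depends only on $k$.*

One can also replace $\mathcal X_{\ell-1}$ in Definition 1 by the finite set of realised inputs. Write $\bar R\le R$ for the resulting width. This change is worth at most a doubling of depth, and it can be worth that much.

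**Proposition 8 (Width on the data).** *Under the conditions of Theorem 6,*

$$c\Lambda_{2L}\le\bar R_{\rm critical}\le C\Lambda_L .$$

*The two sides have the same order when $L\ge k-1$. The left side is attained when $k=2L+1$ and $\tau$ is a small constant, by a network in which every hidden activity is a linear function on the cube.*

## 3 Discussion

In a shallow network the gradient can use only the diversity present in the activities. In a deep network it can also use the wiring between copies of those activities. The function $\Phi_L$ measures the resulting capacity for sparse parity.

### 3.1 Limitations and Future Directions

**Optimisation dynamics.** As in [1], the upper bound uses a designed initialisation and decoder. We make no claim about SGD from random weights.

**Norm bounds.** For $1<L<k-1$, our proof of the term $D^m\tau^{2/\rho}$ uses Assumption 2. Removing it would require a form of Proposition 3 for arbitrary bounded functions, which is closely related to the gap between $D^{r/p}$ and $D^{\lceil r/p\rceil}$ in [9].

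**Measuring effective width.** For $L<k-1$, Proposition 8 does not determine $\bar R_{\rm critical}$ in general. Its example shows that the domain in Definition 1 matters, even for $L=1$.

### 3.2 Conclusion

The separation between representing and discovering a sparse parity survives at every fixed depth, but its size does not. At constant tolerance, the exponent $k-1$ is specific to one hidden layer, and the smallest exponent that depth can reach is $1$.

## Appendix A. Preliminaries

A *path product* is a function $f_0f_1\cdots f_L$ with $f_0\in\{1,x_1,\dots,x_D\}$ and $f_\ell\in\mathcal F_\ell$ for $\ell\ge1$.

**Lemma 9.** *If some learner succeeds, at most one target is invisible. Under Assumption 1, every visible target has correlation of magnitude greater than $\tau$ with a path product.*

*Proof.* For an invisible target the oracle may answer zero. The parameters then stay fixed, so it may answer zero forever. Two invisible targets would thus give the same transcript.

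For the second claim, the chain rule gives

$$\frac{\partial f}{\partial w^\ell_{p,j}}=z^{\ell-1}_j\sum_{p=p_\ell,\,p_{\ell+1},\dots,p_L}\Big(a_{p_L}\prod_{i=\ell+1}^Lw^i_{p_i,p_{i-1}}\Big)\prod_{i=\ell}^Lt^i_{p_i}.$$

Summing over $p_L$, then $p_{L-1}$, and so on, shows that the absolute values of the coefficients total at most $1$. Bias derivatives omit the factor $z_j^{\ell-1}$, and $\partial f/\partial a_p=z^L_p$. So every query is an absolutely convex combination of path products. ∎

**Lemma 10.** *Under Assumption 2, for every $\ell\le L$, $(w,b)\in\mathcal W_\ell$ and $\varphi\in\{\sigma,\sigma'\}$,*

$$\|\varphi(w\cdot z^{\ell-1}+b)\|_\Delta\le C.$$

*Proof.* For smooth $G$ on $[-1,1]^D$, write $\partial_A=\prod_{i\in A}\partial_i$ and define the seminorm

$$N(G)^2=\sum_{1\le|A|\le k}\sup|\partial_AG|^2 .$$

The chain rule gives $\partial_A\varphi(G)=\sum_\pi\varphi^{(|\pi|)}(G)\prod_{B\in\pi}\partial_BG$, where $\pi$ ranges over partitions of $A$. Every derivative of $\sigma$ is bounded. Apply Cauchy–Schwarz, sum over $A$, and drop the requirement that the blocks be disjoint. This gives $N(\varphi(G))\le C(1+N(G))^k$.

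In the first layer, $N(w\cdot x+b)=\|w\|_2\le K$. In later layers, $N(w\cdot z^{\ell-1}+b)\le K\max_pN(z_p^{\ell-1})$. By induction on $\ell$, the functions in the statement have $N\le C$. They are bounded by $1$, and $|\Delta_AG|\le2^{|A|}\sup|\partial_AG|$ by the fundamental theorem of calculus. ∎

## Appendix B. Width Transfer

### B.1 Proof of Proposition 2

Choose $V\subset\mathcal B_\ell$ with $\dim V\le R$ such that every neuron of layer $\ell$ decomposes on $\mathcal X_{\ell-1}$ as

$$\sigma(w_p\cdot\zeta+b_p)=v_p(\zeta)+\int\sigma(w\cdot\zeta+b)\,d\mu_p,\qquad v_p\in V,\quad|\mu_p|_{TV}\le2\delta.\tag{2}$$

Let $\xi$ be a centred Gaussian vector with the same covariance as $z^{\ell-1}(x)$. Almost surely $\xi$ is parallel to the affine hull of $\mathcal X_{\ell-1}$. For $(w,b)\in\mathcal W_\ell$, the variance of $w\cdot\xi$ equals that of $w\cdot z^{\ell-1}(x)$, which is at most $K^2$.

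Each representing integral is a $C^1$ function on the whole space and may be differentiated under the integral sign. If two such integrals agree on the convex set $\mathcal X_{\ell-1}$, their derivatives along $\xi$ agree on its relative interior, and hence on all of it. So $\partial_\xi$ is a well-defined linear map on $\mathcal B_\ell$. Set

$$E_\ell=\{v\circ z^{\ell-1}:\ v\in\operatorname{span}(1,V,\partial_\xi V)\}.$$

The constant $1$ lies in $E_\ell$. Three cases remain.

*Activities.* Take $\tilde g=v_p\circ z^{\ell-1}$. By (2) and Lemma 10, $\|z^\ell_p-\tilde g\|_\Delta\le C\delta$.

*Gates with $\operatorname{Var}(h_p^\ell)\le\delta$.* Take the constant $\tilde g=\sigma'(\mathbb Eh^\ell_p)$. Since $|\sigma''|\le1$, the $L_2$ error is at most $\sqrt\delta$, and $\|\tilde g\|_\Delta\le1$.

*Gates with $\operatorname{Var}(h_p^\ell)>\delta$.* Put $\beta=1/(2L)$. By the Gaussian density bound and Markov's inequality respectively, each of

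$$|w_p\cdot\xi|\ge\frac{\beta\sqrt\delta}{2},\qquad\int|w\cdot\xi|\,d|\mu_p|\le\frac{4K\delta}{\beta}$$

fails with probability at most $\beta/2$. When both hold, differentiate (2) along $\xi$ and divide by $w_p\cdot\xi$:

$$\sigma'(w_p\cdot\zeta+b_p)=\frac{\partial_\xi v_p(\zeta)}{w_p\cdot\xi}+\int\sigma'(w\cdot\zeta+b)\,\frac{w\cdot\xi}{w_p\cdot\xi}\,d\mu_p .$$

Let $\tilde g$ be the first term on the right, composed with $z^{\ell-1}$. The measure in the second term has total variation at most $8K\sqrt\delta/\beta^2$, so Lemma 10 gives $\|t^\ell_p-\tilde g\|_\Delta\le C\sqrt\delta$.

In the first and third cases, both claims follow because $\|\cdot\|_{L_2}\le\|\cdot\|_\Delta$ and $\|g\|_\Delta\le C$. ∎

### B.2 Proof of Proposition 3

Fix $x$. The vectors $(\Delta_Ag(x))_{|A|\le k}$, for $g\in E_j$, form a Euclidean subspace of dimension at most $n_j$. Let $\lambda_j(A,x)$ be the diagonal entries of the orthogonal projection onto it. Then, for $g\in E_j$,

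$$0\le\lambda_j(A,x)\le1,\qquad\sum_A\lambda_j(A,x)\le n_j,\qquad\Delta_Ag(x)^2\le\lambda_j(A,x)\|g\|_\Delta^2 .\tag{3}$$

Every function satisfies $g(x^{\oplus B})=\sum_{A\subseteq B}\Delta_Ag(x)$. Multiplying these identities and applying Möbius inversion gives

$$\Delta_S(f_0\cdots f_J)(x)=\sum_{A_0\cup\dots\cup A_J=S}\ \prod_j\Delta_{A_j}f_j(x),$$

where the sets may overlap. Each $\Delta_i$ is self-adjoint, and $\Delta_i\chi_S=-2\chi_S$ for $i\in S$. Hence $\langle G,\chi_S\rangle=(-2)^{-k}\langle\Delta_SG,\chi_S\rangle$ for every $G$. By Cauchy–Schwarz and (3), whenever all $\|f_j\|_\Delta\le1$,

$$\langle f_0\cdots f_J,\chi_S\rangle^2\le C_{k,J}\,\mathbb E_x\sum_{A_0\cup\dots\cup A_J=S}\ \prod_j\lambda_j(A_j,x).$$

The right side does not depend on the $f_j$.

Now sum over $S$ with $x$ fixed. Group the tuples by the numbers $r_j=|A_j\setminus(A_0\cup\dots\cup A_{j-1})|$, which add up to $k$. Given the earlier sets, there are at most $2^kD^{r_j}$ choices of $A_j$. By (3), the sum of $\lambda_j(A_j,x)$ over these choices is at most $2^k\min\{n_j,D^{r_j}\}$. Summing over $A_J$, then $A_{J-1}$, and so on, bounds the group by $2^{k(J+1)}\prod_j\min\{n_j,D^{r_j}\}$. There are $O_{k,J}(1)$ groups. ∎

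## Appendix C. SQ Bounds on Width

### C.1 Proof of Theorem 4

Since $R(\delta)$ is nonincreasing, we may take $\delta=c\tau^2$. Write $R=R(\delta)$ and let $\mathcal V$ be the set of visible targets. For each $S\in\mathcal V$, fix one path product $f_0\cdots f_L$ given by Lemma 9.

Draw the spaces $E_1,\dots,E_L$ of Proposition 2. For each $S$, a union bound shows that all of $f_1,\dots,f_L$ have approximants with probability at least $1/2$. Fix a realisation for which this holds for at least half of $\mathcal V$.

All factors and approximants are bounded by $C$. Replacing the factors one at a time therefore changes the product by at most $C\sqrt\delta$ in $L_2$, which is at most $\tau/2$ if $c$ is small. For half of the visible targets we obtain

$$|\langle f_0\tilde f_1\cdots\tilde f_L,\chi_S\rangle|\ge\tau/2 .$$

If $R=0$, this product is affine and so orthogonal to $\chi_S$, and $\mathcal V$ is empty. Otherwise $\dim E_\ell\le3R$. Apply Proposition 3 with $E_0=\operatorname{span}(1,x_1,\dots,x_D)$, noting that $\|f_0\|_\Delta\le\sqrt5$:

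$$|\mathcal V|\,\tau^2\le C\max_{r_0+\dots+r_L=k}\ \min\{D+1,D^{r_0}\}\prod_{\ell=1}^L\min\{3R,D^{r_\ell}\}.$$

If $r_0\ge1$, the expression being maximised is at most $(D+1)\Phi_L(3R)$. If $r_0=0$, lowering one positive $r_\ell$ by $1$ costs at most a factor $D$, so the expression is at most $D\,\Phi_L(3R)$. Finally, $\Phi_L(3R)\le3^L\Phi_L(R)$. ∎

### C.2 Proof of Theorem 7

We use hypercontractivity [11, Theorem 9.21]: if $g$ has degree at most $k$ on the cube and $q\ge2$, then $\|g\|_q\le(q-1)^{k/2}\|g\|_2$.

*Partitions.* Let $Q$ be a set of measure $\alpha$, and let $g$ be the degree-$k$ part of $1_Q$. Hölder's inequality gives $\|g\|_2^2=\langle g,1_Q\rangle\le\|g\|_q\,\alpha^{1-1/q}$, so $\|g\|_2^2\le q^k\alpha^{2-2/q}$. Now let $\mathcal P$ be a partition of the cube into at most $4^H$ cells, where $H\ge1$, and take $q=2H$. By concavity,

$$\sum_{|S|=k}\big\|\mathbb E[\chi_S\mid\mathcal P]\big\|_2^2=\sum_{Q\in\mathcal P}\frac1{\alpha_Q}\sum_{|S|=k}\langle1_Q,\chi_S\rangle^2\le q^k\sum_Q\alpha_Q^{1-1/H}\le4(2H)^k .\tag{4}$$

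*Quantising the network.* Put $\eta=\tau/(24L)$ and $H=1+\lceil\log_2(5/\eta)\sum_\ell n_\ell\rceil$. In layer $\ell$, choose functions $v^\ell_p$ from a space of dimension at most $n_\ell$, with $\|z^\ell_p-v^\ell_p\|_\infty\le2\eta$. As $x$ varies, the vector $v^\ell(x)=(v^\ell_p(x))_p$ stays in the ball of radius $2$ of a subspace of $\ell_\infty$ of dimension at most $n_\ell$. By the volume argument, $(5/\eta)^{n_\ell}$ balls of radius $\eta$ cover this ball.

Partition the cube according to the first ball containing each of $v^1(x),\dots,v^L(x)$. There are at most $2^H$ cells. Within a cell, each activity varies by at most $6\eta$ and each gate $1-z^2$ by at most $12\eta$. Every product $f_1\cdots f_L$ with $f_\ell\in\mathcal F_\ell$ therefore varies by at most $12L\eta=\tau/2$.

*Counting targets.* If $H\ge D$, the theorem holds. Otherwise split $[D]$ into at most $2D/H$ blocks of size at most $H$. For a block $B$, refine the partition by the values of $x_B$. This gives a partition $\mathcal P_B$ with at most $4^H$ cells.

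Every path product is, for some $B$, uniformly within $\tau/2$ of a $\mathcal P_B$-measurable function bounded by $1$. By Lemma 9, every visible $S$ has $\|\mathbb E[\chi_S\mid\mathcal P_B]\|_2\ge\tau/2$ for some $B$. Summing (4) over the blocks gives

$$\Big(\binom Dk-1\Big)\frac{\tau^2}4\le\frac{2D}H\cdot4(2H)^k .$$

Hence $H\ge c_kD\tau^{2/(k-1)}$. ∎

## Appendix D. Upper Bounds

### D.1 The Network

For $u<0$ we have $\tanh u=-1+2e^{2u}-2e^{4u}+\cdots$. We can therefore fix $b<0$, depending only on $k$, with $\sigma^{(j)}(b)>0$ for $1\le j\le k$. Put $\psi(u)=\sigma(b+u)-\sigma(b)$.

We say that a neuron with pre-activation $b+u$ has *input* $u$ and *output* $\psi(u)$. Its gate is $\psi'(u)$. Its true activity exceeds its output by the constant $\sigma(b)$, which we absorb into the bias of the neuron that it feeds.

**Pools.** Choose $r_1,\dots,r_L$ attaining $\Phi_L(n)$, and partition $[r]$ into sets $G_\ell$ of size $r_\ell$. For $j\in G_\ell$, let $M_j=\min\{D,\lfloor n^{1/r_\ell}\rfloor\}$. Fix a partition $\mathcal U_j$ of $[D]$ into $M_j$ nonempty pools of size at most $2D/M_j$. Then

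$$2^{-r}\Phi_L(n)\le\prod_jM_j\le\Phi_L(n).\tag{5}$$

**Trees.** Let $\varepsilon\in(0,1]$ be a constant, chosen below. For each tuple $(U_1,\dots,U_r)\in\prod_j\mathcal U_j$, put

$$u_j=|U_j|^{-1/2}1_{U_j},\qquad y_j=\varepsilon\,u_j\cdot x,\qquad Y_\ell=\sum_{j\in G_\ell}\psi^{\circ(\ell-1)}(y_j),$$

where $\psi^{\circ i}$ is the $i$-fold composition. Build a separate tree for the tuple as follows.

- Each layer $\ell<L$ has a *twin* neuron with input $Y_\ell$.
- Each layer $\ell\le L$ has a *central* neuron. For $\ell=1$ its input is $Y_1$. For $\ell\ge2$ its input is $Y_\ell$, plus the output of the previous central neuron, minus the output of the previous twin.
- For $\ell\ge2$, each of these neurons receives each term of $Y_\ell$ from its own chain of $\ell-1$ neurons.
- The last central neuron has readout weight $1$. All weights not mentioned are zero.

Every neuron has one nonzero outgoing weight, equal to $\pm1$. Incoming norms are at most $r$ in the first layer and $r+2=k+1$ afterwards. The network is thus admissible, and by (5) it has $O(\Phi_L(n))$ neurons.

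By induction, each twin cancels its central neuron, so the central neuron of layer $\ell$ has input $Y_\ell$. Across all trees, the central neurons and twins of layer $\ell$ have at most $\prod_{j\in G_\ell}M_j\le n$ distinct activities. The chain neurons of that layer have at most $\sum_jM_j\le rn$. The total is at most $kn$.

The derivative of $f$ with respect to the $d$-th incoming weight of a tree's first central neuron is

$$x_d\,F(y),\qquad F(y)=\prod_{\ell=1}^L\psi'(Y_\ell).\tag{6}$$

### D.2 Walsh Coefficients

For a fixed tuple, let $\omega_i=\sum_ju_{j,i}\in[0,r]$ and $\omega(T)=\prod_{i\in T}\omega_i$.

**Lemma 11.** *There are $c_0,C_0,\varepsilon_0>0$, depending only on $k$ and $L$, such that for $\varepsilon\le\varepsilon_0$ and every tuple,*

$$\langle F(y),\chi_T\rangle\ge c_0\varepsilon^r\omega(T)\quad\text{if }|T|=r,\qquad|\langle F(y),\chi_T\rangle|\le C_0\varepsilon^{r+2}\omega(T)\quad\text{if }|T|=r+2 .$$

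*Proof.* Regard $F$ as a function on $\mathbb R^r$. Each of its derivatives is bounded.

We first show that its partial derivatives of order $r$ at $0$ are all strictly positive. Up to degree $r$, the Taylor coefficients of $\psi'$ at $0$ are positive. The function $Y_\ell$ has zero constant term, nonnegative coefficients up to degree $r$, and a positive linear coefficient in each of its variables. So $\psi'(Y_\ell)$ has a positive coefficient on every monomial of degree at most $r$ in the variables indexed by $G_\ell$. The sets $G_\ell$ partition $[r]$, and the claim follows.

Let $\tilde x$ have independent coordinates, uniform on $[-1,1]$ for $i\in T$ and on $\{\pm1\}$ otherwise. Put $\tilde y_j=\varepsilon u_j\cdot\tilde x$. The fundamental theorem of calculus, applied in each coordinate of $T$, gives $\langle G,\chi_T\rangle=\mathbb E\,\partial_TG(\tilde x)$ for smooth $G$. Therefore

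$$\langle F(y),\chi_T\rangle=\varepsilon^{|T|}\sum_{\pi:T\to[r]}\Big(\prod_{i\in T}u_{\pi(i),i}\Big)\ \mathbb E\Big[\Big(\prod_{i\in T}\partial_{\pi(i)}\Big)F(\tilde y)\Big].$$

The products $\prod_iu_{\pi(i),i}$ are nonnegative and sum to $\omega(T)$. This proves the second bound. Since $\mathbb E|\tilde y_j|\le\varepsilon$, each expectation is within $O(\varepsilon)$ of the same derivative at $0$. This proves the first. ∎

### D.3 Proof of Theorem 5

Fix $\varepsilon\le\min\{1,\varepsilon_0\}$ with $C_0r^2\varepsilon^2\le c_0/2$. Let $S\ne S'$ be targets, and choose $d\in S\setminus S'$ and $d'\in S'\setminus S$. Write $S\setminus\{d\}=\{i_1,\dots,i_r\}$ and take the tuple with $i_j\in U_j$ for all $j$. By (5),

$$\omega(S\setminus\{d\})\ \ge\ \prod_j\Big(\frac{M_j}{2D}\Big)^{1/2}\ \ge\ \omega_*:=2^{-r}\Big(\frac{\Phi_L(n)}{D^r}\Big)^{1/2}.$$

Keep this tuple, and exchange $(S,d)$ with $(S',d')$ if necessary, so that

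$$\omega(S\setminus\{d\})\ge\max\{\omega_*,\ \omega(S'\setminus\{d'\})\}.$$

Consider the query (6). Under $S$, its exact value is

$$\langle F(y),\chi_{S\setminus\{d\}}\rangle\ge c_0\varepsilon^r\omega(S\setminus\{d\}).$$

Under $S'$, its exact value is $\langle F(y),\chi_{S'\cup\{d\}}\rangle$. Since $\omega_d\,\omega_{d'}\le r^2$, this has magnitude at most

$$C_0\varepsilon^{r+2}r^2\,\omega(S'\setminus\{d'\})\le\tfrac12c_0\varepsilon^r\omega(S\setminus\{d\}).$$

The two values differ by at least $c_0\varepsilon^r\omega_*/2$. This exceeds $2\tau$ when $\tau^2\le c\,\Phi_L(n)/D^r$ and $c$ is small. The true target is then the only one whose exact values all lie within $\tau$ of the first-round feedback. The learner outputs it without moving any parameter. ∎

### D.4 Proof of Theorem 6

If some learner succeeds, Lemma 9 and Theorem 4 give $\Phi_L(R(\delta))\ge cD^r\tau^2$. The first two terms of (1) then give $R(\delta)\ge c'\Lambda_L$.

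Conversely, take $n=\lceil C'\Lambda_L\rceil$ for a large constant $C'$, and put $\tau_0^2=1/C'$. All three terms of (1) are at least $C'D^r\tau^2$, so Theorem 5 applies. Since $\tau\ge D^{-r/2}$, we have $\Lambda_L\ge1$. Each layer therefore has at most $kn=O(\Lambda_L)$ distinct activities, and this number bounds $R(\delta)$. ∎

### D.5 Proof of Proposition 8

The upper bound follows from $\bar R\le R$.

For the lower bound, note that (2) still holds on the realised inputs. By Lemma 10, each activity of layer $\ell$ is within $C\tau^2\cdot c$ in $\|\cdot\|_\Delta$ of a fixed space that contains the constants and has dimension at most $\bar R+1$. Here $c$ is the constant in the condition $\delta\le c\tau^2$.

Substituting $t=1-z^2$ writes each path product as a signed sum of at most $2^L$ products. Each of these consists of $f_0$ and two factors per layer, and each such factor is an activity or $1$. A visible target has correlation of magnitude above $2^{-L}\tau$ with one of them. The argument of Appendix C.1, with $2L$ factors and these fixed spaces, bounds the number of visible targets by $CD\,\Phi_{2L}(\bar R)/\tau^2$. As in Appendix D.4, $\bar R_{\rm critical}\ge c\Lambda_{2L}$. When $L\ge k-1$, both $\Lambda_L$ and $\Lambda_{2L}$ equal $D\tau^{2/(k-1)}$.

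Now let $k=2L+1$. Use the network of Appendix D.1 with $b=0$, $\varepsilon=1$, singleton pools and $|G_\ell|=2$ for all $\ell$. Let $i_\ell,j_\ell$ be the coordinates that a tree assigns to layer $\ell$. Put $\kappa_\ell=\tanh^{\circ\ell}(1)$ and $\gamma_\ell=\tanh(2\kappa_{\ell-1})$. On the cube, the chain neurons of layer $\ell$ compute functions $\kappa_\ell x_i$. The central neurons and twins satisfy

$$z=\frac{\gamma_\ell}2(x_{i_\ell}+x_{j_\ell}),\qquad t=1-\frac{\gamma_\ell^2}2(1+x_{i_\ell}x_{j_\ell}).$$

All activities are linear, so $\bar R\le D$ at every resolution.

If $d,i_1,j_1,\dots,i_L,j_L$ are distinct, the query (6) has exactly one monomial of degree $k$. It is the product of these coordinates, with coefficient $\prod_\ell(-\gamma_\ell^2/2)$. Every target arises in this way, so one round identifies the target whenever $2\tau<\prod_\ell(\gamma_\ell^2/2)$. At such a constant tolerance, $\Lambda_{2L}=\Theta(D)$. ∎
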